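\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Exact Approximation Thresholds for Welfare and Agreement via Information Design in Linear-Quadratic Games with Non-Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a game with quadratic payoffs and a Gaussian state, choosing private signals to maximize a quadratic objective is a semi-definite program (SDP). We determine how much of this survives under any fixed prior with finite variance. We take the worst case over strongly monotone linear-quadratic games, and measure value as the gain over no disclosure. The answer is given by two constants $\alpha\ge\beta$ that compare the prior with spherical Gaussian scale mixtures. For social welfare, signals built from the SDP solution secure a fraction $\alpha$ of the SDP value, no larger fraction is attainable in all games, and approximating the optimal value within any better constant factor is NP-hard. We have $\alpha=2/\pi$ for independent fair signs and $\alpha=3/\pi$ for independent uniform states, and $\alpha$ has a dimension-free lower bound for log-concave priors. When agreement among actions receives any fixed rational weight in $(0,1)$, the same three statements hold with $\beta$, which is zero for every bounded prior. In particular, the SDP is exact for all games if and only if the normalized prior is a spherical Gaussian scale mixture. For every other prior there is no polynomial-time approximation scheme unless P$=$NP.
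\end{abstract}

\section{Introduction}

An information designer influences a game by deciding what each player learns about an unknown state \cite{BM}. A regulator may report costs to competing firms, or a grid operator may send forecasts to consumers. With continuous actions, the designer faces an infinite-dimensional linear program. Linear-quadratic-Gaussian (LQG) games are the main tractable class, because their design problem reduces to a semi-definite program (SDP) over covariance matrices \cite{Ui}.

Sezer, Khazaei and Eksin \cite{SKE} use this SDP to study two objectives: social welfare, and agreement among the players' actions. They give conditions under which full or no disclosure is optimal. Their numerical examples show that partial disclosure does better in two situations: when payoff dependencies are asymmetric, and when welfare is traded against agreement. In both, the signals rely on the Gaussian prior, which turns a condition on covariances into the condition on conditional means that equilibrium requires. Yet costs are nonnegative, capacities are bounded, and failures are binary.

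In this note, we ask what the designer can achieve, and what can be computed, in these two situations when the prior is not Gaussian. We answer both questions exactly, for each prior, in the worst case over games.

\noindent{\bf Contributions:} We fix any prior with finite variance, and consider games whose payoff matrix $H$ has $H+H^T$ positive definite. Values are gains over no disclosure.
{\bf 1)} For social welfare, we turn the SDP solution into signals whose exact equilibrium earns a fraction $\alpha$ of the SDP value, where $\alpha$ depends only on the prior. This fraction is sharp, and approximating the optimum within a better constant factor is NP-hard (Theorem \ref{thm:W}). For a scalar prior, this remains true with a common payoff state (Corollary \ref{cor:common}).
{\bf 2)} We compute $\alpha$ for fair binary, uniform and scalar exponential states, and bound it from below for all log-concave priors (Proposition \ref{prop:values}).
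{\bf 3)} With a fixed rational weight in $(0,1)$ on agreement, the exact threshold is a second constant $\beta$ (Theorem \ref{thm:A}). For bounded priors, no constant-factor approximation exists unless P$=$NP.
{\bf 4)} The SDP is exact for all games precisely when the normalized prior is a spherical Gaussian scale mixture. Every other prior makes the problem hard to approximate within some constant factor (Corollary \ref{cor:dich}).

\noindent{\bf Other related literature:} Miyashita and Ui \cite{Ui} characterize optimal structures for Gaussian priors. Smolin and Yamashita \cite{SY} solve symmetric linear-quadratic games, for all priors under common values and for Gaussian priors under interdependent values. With one receiver, the SDP relaxation need not be tight for non-Gaussian priors; see \cite{SB,ML}. Hardness results are known for signaling in zero-sum, routing and congestion games \cite{BCKS,ZNX}, and for optimal correlated equilibria of succinct games \cite{PR}. We know of no earlier approximation threshold for information design in linear-quadratic games.

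Our proofs draw on three earlier ideas. Nonlinear terms in a Gaussian rounding can only help a positive semi-definite objective, as in the $2/\pi$ theorem of Rietz and Nesterov \cite{Rietz,Nes}. The encoding of Smooth Label Cover by a subspace comes from \cite{GRSW,BRS}. Central limit theorems for conditionally centered summands appear in \cite{CJ,Deb}, with Gaussian scale mixtures as limits in \cite{Deb}. The new steps are a rounding that commutes with equilibrium, and games whose incentive constraints enforce such a limit theorem under second moments alone.

\subsection{Notation}
We write $[X]_{i,j}$ for a block of $X$, $\bullet$ for the Frobenius product, $\one$ for the all-ones vector, and $e_j$ for a standard basis vector. The Euclidean and operator norms are $|\cdot|$, and the maximum norm is $|\cdot|_\infty$. For a random vector, $\|x\|=(\E|x|^2)^{1/2}$. The letters $G$ and $G'$ denote standard Gaussian vectors, and $G'$ is independent of all variables introduced before it. A uniform average is written $\avg$.

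\section{Information Design in Linear-Quadratic Games}

A \emph{prior} $\psi$ is the law of a vector $\xi\in\R^d$ with mean zero and identity covariance. A \emph{game} with $n$ players is a pair $H\in\R^{n\times n}$, $D\in\R^{n\times d}$ with $S:=(H+H^T)/2\succ0$. The payoff state is $\gamma=D\xi$. Player $i$ chooses $a_i\in\R$ and receives
\[
u_i(a,\gamma)=-H_{i,i}a_i^2-2\sum_{j\ne i}H_{i,j}a_ia_j+2\gamma_ia_i .
\]
Every centered payoff state with finite variance has this form. A nonzero mean only shifts equilibrium actions by $H^{-1}\E\gamma$ and adds a constant to any quadratic objective. Thus the values below are gains over no disclosure.

An information structure $\zeta$ is a joint law of $\xi$ and private signals $\omega_1,\dots,\omega_n$. A Bayesian Nash equilibrium (BNE) is a profile with $a_i\in L^2(\omega_i)$ and
\begin{equation}\label{eq:bne}
\E[(Ha-\gamma)_i\mid\omega_i]=0,\qquad i=1,\dots,n.
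\end{equation}
It exists and is unique by the Lax--Milgram theorem on $\bigoplus_iL^2(\omega_i)$. Multiplying \eqref{eq:bne} by $a_i$ and summing gives
\begin{equation}\label{eq:energy}
\E[a^TSa]=\E[\gamma^Ta].
\end{equation}

\subsection{Preliminaries: The SDP Formulation}
A quadratic objective $f$ is a quadratic form in $(a,\gamma)$ whose matrix $F$ has $[F]_{2,2}=0$. Let $\OPT=\sup_\zeta\E f(a,\gamma)$, where $a$ is the BNE. Let
\begin{equation}\label{eq:sdp}
\SDP=\max_{X\succeq0}\big\{F\bullet X:\ [X]_{2,2}=DD^T,\ \ \diag(H[X]_{1,1})=\diag([X]_{2,1})\big\}.
\end{equation}
By \eqref{eq:bne}, the covariance of $(a,\gamma)$ is always feasible, so $0\le\OPT\le\SDP$. We have $\OPT=\SDP$ when $\psi$ is Gaussian \cite{Ui}.

\subsection{Design objectives}
We consider
\[
f^W=2\gamma^Ta-a^THa,\qquad f^U=\sum_iu_i,\qquad f^\lambda=(1-\lambda)f^W-\lambda\sum_i(a_i-\bar a)^2,
\]
where $\bar a$ is the mean action. The objectives $f^W$ and $f^\lambda$ have the welfare and welfare--agreement coefficient matrices used in \cite{SKE}. The plain sum of payoffs $f^U$ differs from $f^W$ in general, so we treat both notions of welfare. For every feasible $X$, these objectives satisfy $F\bullet X=Q\bullet[X]_{1,1}$ with
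\begin{equation}\label{eq:Q}
Q^W=S,\qquad Q^U=\diag(H_{i,i}),\qquad Q^\lambda=(1-\lambda)S-\lambda\big(I-\tfrac1n\one\one^T\big).
\end{equation}
We call an objective \emph{aligned} if it has such a representation with $Q\succeq0$. Both welfare objectives are aligned.

\begin{definition}[Threshold]\label{def:thr}
Fix $\psi$. An objective has \emph{threshold} $\rho$ if the following hold.
\begin{enumerate}
\item[(i)] $\OPT\ge\rho\,\SDP$ in every game.
\item[(ii)] For every $\rho'>\rho$, some game has $\OPT<\rho'\,\SDP$.
\item[(iii)] For every $\rho'\in(\rho,1)$, it is NP-hard, given a rational game and a rational $t>0$, to distinguish $\OPT\ge t$ from $\OPT\le\rho't$.
\end{enumerate}
\end{definition}

\subsection{Gaussian scale mixtures}
A \emph{mixture} is a vector $Y$ with the law of $RG$, where the scalar $R\ge0$ is independent of $G$. Its \emph{variance} is $r=\E R^2<\infty$. When $Y$ is coupled with $\xi$, we realize $Y=RG$ with $(R,G)$ conditionally independent of $\xi$ given $Y$.

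\begin{definition}
With suprema over mixtures $Y\in\R^d$ coupled with $\xi$, and $r$ the variance of $Y$, let
\[
\alpha(\psi)=\sup\{r:\ \E[(\xi-Y)Y^T]=0\},\qquad
\beta(\psi)=\sup\{r:\ \E[\xi-Y\mid Y]=0\}.
\]
\end{definition}
Each constant is the largest share of the variance that a mixture can explain. For $\alpha$ the residual is uncorrelated with $Y$, and for $\beta$ it has zero conditional mean. In both cases $\|\xi-Y\|^2=d(1-r)$, so $0\le\beta\le\alpha\le1$. Lemma \ref{lem:limit} in the appendix shows that the suprema are attained, and that
\begin{equation}\label{eq:dual}
\sqrt\alpha=\min_{B\succeq0,\ \tr B=1}\ \max\{\E[\xi^TBY]:\ Y\text{ a mixture of variance at most }1\}.
\end{equation}
For $d=1$, $\alpha$ is the largest squared correlation between the state and a mixture.

Next, we define the signals. Let $X$ be feasible in \eqref{eq:sdp}, and let $Y=RG\in\R^d$ have variance $r>0$. Put $A=[X]_{1,2}(DD^T)^+D$, where $+$ denotes the pseudoinverse. Since $X\succeq0$, we have $AD^T=[X]_{1,2}$ and $AA^T\preceq[X]_{1,1}$. Player $i$ receives the $i$th coordinate of
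\begin{equation}\label{eq:signal}
\omega=R\big(AG+([X]_{1,1}-AA^T)^{1/2}G'\big).
\end{equation}
The coupling of $Y$ with $\xi$ will depend only on the prior. Hence the only computation that depends on the game is solving \eqref{eq:sdp} and factoring its solution.

\begin{lemma}\label{lem:signal}
Let $\mathcal M\subset L^2$ be the span of the coordinates of $\hat Y=R(G,G')$. Then $\E[\,\cdot\mid\omega_i]$ maps $\mathcal M$ into itself, $(\omega,DY)$ has covariance $rX$, and $\E[(H\omega-DY)_i\mid\omega_i]=0$.
\end{lemma}
\begin{proof}
If $u\perp c$, a reflection shows that $(u^T\hat Y,c^T\hat Y)$ and $(-u^T\hat Y,c^T\hat Y)$ have the same law. So on $\mathcal M$, conditioning on $\omega_i$ is the orthogonal projection onto $\omega_i$. The covariance follows from \eqref{eq:signal}. Feasibility of $X$ then says that $(H\omega-DY)_i\in\mathcal M$ is orthogonal to $\omega_i$.
\end{proof}

\section{Social Welfare Maximization}

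If $H$ is symmetric, the full-disclosure profile $H^{-1}\gamma$ maximizes $f^W$ pointwise, whatever the prior. Our first result covers general $H$.

\begin{theorem}\label{thm:W}
For every prior $\psi$, both $f^W$ and $f^U$ have threshold $\alpha(\psi)$. Moreover, $\OPT\ge\alpha(\psi)\SDP$ for every aligned objective.
\end{theorem}
\begin{proof}
We prove the lower bound here. See Appendix \ref{app:W} for (ii) and (iii).

Let $Y$ have variance $r>0$ and $\E[(\xi-Y)Y^T]=0$. Send the signals \eqref{eq:signal}, and let $a$ be the BNE. Let $P$ be the orthogonal projection of $L^2$ onto $\mathcal M$, applied coordinatewise. The residual $\xi-Y$ is orthogonal to both $Y$ and $RG'$, so $P\xi=Y$.

The operator $\E_i=\E[\,\cdot\mid\omega_i]$ is self-adjoint and preserves $\mathcal M$, so it commutes with $P$. Therefore $Pa_i=P\E_ia_i=\E_iPa_i$ is a function of $\omega_i$, and
\[
\E_i(HPa-DY)_i=P\,\E_i(Ha-\gamma)_i=0 .
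\]
Thus $Pa$ is a BNE under the same signals when the payoff state is $DY$. By Lemma \ref{lem:signal}, so is $\omega$. Uniqueness gives $Pa=\omega$, and hence
\[
\E[aa^T]=\E[\omega\omega^T]+\E[(a-\omega)(a-\omega)^T]\succeq r[X]_{1,1}.
\]
For an aligned objective, $\E f=Q\bullet\E[aa^T]\ge r\,F\bullet X$. Now optimize over $X$ and $Y$.
\end{proof}

The signals need not be obeyed, since players may respond to them nonlinearly. The proof shows that the linear part of their response is the intended one, and that the remainder cannot reduce welfare.

For hardness, we build games that reward a sum of many actions for tracking the state. Additional players are in equilibrium only if each summand is nearly conditionally centered given the others. If a Label Cover instance is satisfiable, one summand can carry the whole state. If it is far from satisfiable, all summands are small. The sum is then nearly a mixture, and \eqref{eq:dual} limits how well it tracks the state.

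\subsection{Common Payoff State}
The numerical example in \cite{SKE} studies how asymmetry erodes the optimality of full disclosure. The next result shows that asymmetry makes the problem hard even when all players care about the same scalar.

\begin{corollary}\label{cor:common}
If $d=1$, Theorem \ref{thm:W} remains true for the class of games with $\gamma_1=\dots=\gamma_n=\xi$.
\end{corollary}
\begin{proof}
Under fixed signals, the BNE is linear in $\gamma$. By \eqref{eq:energy}, replacing $D$ by $D'$ moves it by at most $|D-D'|/\lambda_{\min}(S)$ in $L^2$. So in the games for (ii) and (iii) we can make every $D_i$ nonzero, with an arbitrarily small change in $\OPT$. The same holds for $\SDP$, which is $\OPT$ for the Gaussian prior. In (iii), polynomially many bits suffice. With $\Delta=\diag(D_i)$, the substitution $a'=\Delta a$ gives the game $(\Delta^{-1}H\Delta^{-1},\one)$. It preserves $f^W$ and every $u_i$.
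\end{proof}

\subsection{Independent and log-concave states}
The slicing theorem \cite{KL} gives a universal constant $c_0$ such that every log-concave vector in $\R^k$ with identity covariance has differential entropy at least $c_0k$. One may take $c_0=0.72$ \cite{KM}, and the preprint \cite{OAI} gives $c_0=1$.

\begin{proposition}\label{prop:values}
In every dimension, $\alpha=2/\pi$ for independent fair signs, $\alpha=3/\pi$ for independent uniform coordinates, and $\alpha\ge e^{2c_0-1}/(2\pi)$ for every log-concave prior. For the centered exponential law on $\R$, $\alpha=\pi^2/12$.
\end{proposition}
\begin{proof}
Let $Y_1=RG_1$ have variance at most one, and let $\tilde Y_1=\tilde R\tilde G_1$ be an independent copy. The monotone coupling maximizes $\E[\xi_1Y_1]$. For a sign, the maximum is $\E|Y_1|\le\sqrt{2/\pi}$. For a uniform variable, it is
\[
\tfrac{\sqrt3}{2}\,\E|Y_1-\tilde Y_1|=\sqrt{\tfrac{3}{2\pi}}\;\E\sqrt{R^2+\tilde R^2}\le\sqrt{3/\pi}.
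\]
Both bounds are attained at $R=1$. In \eqref{eq:dual}, $B=e_1e_1^T$ gives the upper bounds, and coupling each coordinate with its own Gaussian gives the lower bounds.

The centered exponential law has quantile function $-\log(1-p)-1$. The quantile function of a mixture is odd about $p=1/2$. So $\alpha$ is at most the squared $L^2(0,1)$ norm of the odd part $\frac12\log\frac p{1-p}$, which is $\pi^2/12$. Equality holds because the logistic law is a mixture \cite{AM}.

For a log-concave prior, fix $B$ and work in an eigenbasis with decreasing eigenvalues. Write $\xi_j=\varphi_j(G_1,\dots,G_j)$ by the Knothe--Rosenblatt map. Gaussian integration by parts, Jensen's inequality and a change of variables give, for each $k\le d$,
\[
\frac1k\sum_{j\le k}\E[\xi_jG_j]=\frac1k\sum_{j\le k}\E\,\partial_j\varphi_j
\ge\exp\Big(\frac1k\sum_{j\le k}\E\log\partial_j\varphi_j\Big)
=\frac{e^{\mathrm{Ent}(\xi_1,\dots,\xi_k)/k}}{\sqrt{2\pi e}} .
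\]
Marginals are log-concave, so the right side is at least $e^{c_0}/\sqrt{2\pi e}$. Summation by parts gives the same bound for $\E[\xi^TBG]$.
\end{proof}

\section{Maximizing Welfare vs. Agreement}

Theorem \ref{thm:W} guarantees the fraction $\alpha$ for $f^\lambda$ whenever $Q^\lambda\succeq0$. For the homogeneous games $H=(1-h)I+h\one\one^T$ with $h\in(0,1)$, this condition is $\lambda\le\frac{1-h}{2-h}$, the critical weight found in \cite{SKE}. When $Q^\lambda$ is indefinite, nonlinear responses can hurt the designer, and $\beta$ takes the place of $\alpha$.

\begin{theorem}\label{thm:A}
For every prior $\psi$ and every rational $\lambda\in(0,1)$, the objective $f^\lambda$ has threshold $\beta(\psi)$. Moreover, $\OPT\ge\beta(\psi)\SDP$ for every quadratic objective.
\end{theorem}
\begin{proof}
Let $\E[\xi\mid Y]=Y$ with variance $r>0$, and send the signals \eqref{eq:signal}. Since $\E[\xi\mid R,G,G']=Y$, Lemma \ref{lem:signal} shows that $a=\omega$ satisfies \eqref{eq:bne}. It also gives $\E[aa^T]=r[X]_{1,1}$ and $\E[a\gamma^T]=r[X]_{1,2}$. Hence $\E f=r\,F\bullet X$, which proves the lower bound. See Appendix \ref{app:A} for (ii) and (iii).
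\end{proof}

Thus trading welfare against agreement is as hard to approximate as any quadratic objective. A small $\lambda$ does not help in the worst case, because the scale of $H$ is unrestricted.

\vspace{6pt}
\noindent{\bf Example (Bounded and noisy states):} Suppose $u^T\xi$ is bounded below for some $u\ne0$. If $\E[\xi\mid Y]=Y$, then $u^TY$ is bounded below, so $R=0$. Hence $\beta=0$. For one fair coin, the threshold is therefore $2/\pi$ for welfare and $0$ once agreement matters. Next let $\xi=\sqrt\rho\,G+\sqrt{1-\rho}\,\chi$, with $\chi$ an independent fair sign. Jensen's inequality gives $\E e^{t^2R^2/2}\le e^{\rho t^2/2+|t|}$ for all $t$, so $R^2\le\rho$. The choice $Y=\sqrt\rho\,G$ shows that $\beta=\rho$.

\begin{corollary}\label{cor:dich}
If $\xi$ is a mixture, then $\OPT=\SDP$ for every game and every quadratic objective. Otherwise, for each of $f^W$, $f^U$ and $f^\lambda$ with rational $\lambda\in(0,1)$, some game has $\OPT<\SDP$, and $\OPT$ has no polynomial-time approximation scheme unless P$=$NP.
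\end{corollary}
\begin{proof}
If $\xi$ is a mixture, then $Y=\xi$ gives $\beta=1$. If $\alpha=1$, a maximizing $Y$ has $\|\xi-Y\|=0$. So every other prior has $\beta\le\alpha<1$, and the two theorems apply.
\end{proof}

The SDP is thus exact for scalar Laplace and logistic priors, and for multivariate Student priors with finite variance. Rotation invariance is not enough: the uniform law on a ball has $\beta=0$.

\section{Conclusions}
For every prior with finite variance, the worst-case gap of the LQG program equals the factor beyond which approximating the optimal value is NP-hard. For welfare, this factor is the share of variance that a Gaussian scale mixture explains by linear regression. For welfare with agreement, it is the share that such a mixture explains as a conditional mean. The hard games have many players and strong asymmetric interactions. We have not determined the thresholds for restricted classes, such as games with bounded asymmetry.

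\appendix
\section{Appendix}
\subsection{Couplings}

Let $Y=RG\in\R^m$ be coupled with $\xi$, and let $A\in\R^{d\times m}$ have $|A|\le1$. Then
\begin{equation}\label{eq:complete}
Y_A=RG_A,\qquad G_A=AG+(I-AA^T)^{1/2}G'
\end{equation}
is a mixture in $\R^d$ with the same variance, and $\E[\xi Y_A^T]=\E[\xi Y^T]A^T$.

\begin{lemma}\label{lem:limit}
(a) Let $Z_k\in\R^m$ be coupled with $\xi$, and let $R_k\ge0$. Suppose both sequences are bounded in $L^2$, and $\E e^{\ii\theta^TZ_k}-\E e^{-|\theta|^2R_k^2/2}\to0$ for all $\theta$. Then along a subsequence, $(\xi,Z_k)$ converges in law to $(\xi,Z_\infty)$, where $Z_\infty$ is a mixture of variance at most $\liminf\E R_k^2$, and $\E[\xi Z_k^T]\to\E[\xi Z_\infty^T]$.

(b) Formula \eqref{eq:dual} holds, and the suprema defining $\alpha$ and $\beta$ are attained.
\end{lemma}
\begin{proof}
(a) By tightness, pass to a subsequence on which $(\xi,Z_k)$ and $R_k$ converge in law. Characteristic functions identify $Z_\infty$, and Fatou's lemma bounds its variance. The products $|\xi||Z_k|$ are uniformly integrable, because $\E[|\xi||Z_k|1_E]\le\|Z_k\|\,\|\xi1_E\|$ for every event $E$.

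(b) Consider the matrices $\Gamma=\E[\xi Y^T]$, for mixtures $Y\in\R^d$ of variance at most one. They form a convex set, which is compact by (a). (Its Gaussian analogue is used in \cite[Lemma 2.1]{KM}.) By the minimax theorem, the right side of \eqref{eq:dual} equals $\kappa=\max_\Gamma\lambda_{\min}((\Gamma+\Gamma^T)/2)\ge0$.

If $\E[\xi Y^T]=\E[YY^T]=rI$ with $r>0$, then $Y/\sqrt r$ gives $\kappa\ge\sqrt r$. Conversely, suppose $\kappa>0$, and let $Y$, of variance $r\le1$, give a maximizing $\Gamma$. Then $A=\kappa\Gamma^{-T}$ has $|A|\le1$, and $\E[\xi Y_A^T]=\kappa I$. The mixture $(\kappa/r)Y_A$ is admissible for $\alpha$ and has variance $\kappa^2/r\ge\kappa^2$. So $\alpha=\kappa^2$, and it is attained.

For $\beta$, apply (a) to a maximizing sequence $Y_k$. The identities $\E[(\xi-Y_k)e^{\ii\theta^TY_k}]=0$ pass to the limit $Y$. Hence $\E[\xi\mid Y]=Y$ and $\E[YY^T]=\E[\xi Y^T]=\beta I$.
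\end{proof}

\begin{lemma}\label{lem:signs}
For $\varepsilon\in(0,1)$, there are a vector $\chi\in\{\pm1\}^m$ of pairwise independent fair signs coupled with $\xi$, and a rational matrix $T\in\R^{d\times m}$ with nonzero columns $T_j$, such that
\[
\E[\xi\mid\chi]=T\chi,\qquad(1-\varepsilon)I\preceq TT^T\preceq I.
\]
\end{lemma}
\begin{proof}
Let $\chi$ list the $m=2^k-1$ nonempty products of $k$ independent fair signs. These form an orthonormal basis of the centered functions of $\chi$. So under any coupling, $\E[\xi\mid\chi]=T\chi$ with $T=\E[\xi\chi^T]$, and $TT^T\preceq I$. Realize $\xi$ as a function of an infinite sequence of signs, and use the first $k$. Martingale convergence gives $TT^T\succ(1-\varepsilon)I$ for large $k$.

The set of matrices $\E[\xi\chi^T]$ over all couplings is convex. It also has nonempty interior. Indeed, truncating and centering $\xi$ gives a bounded centered $\varphi(\xi)$ with $\E[\xi\varphi^T]$ invertible. For small $A$, the density $1+\varphi(\xi)^TA\chi$ relative to the product law is a coupling with $\E[\xi\chi^T]=\E[\xi\varphi^T]A$. Hence rational matrices with nonzero columns are dense in the set.
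\end{proof}

\subsection{Label spaces}
Let $V$ be finite, and let $\cL$ be a linear subspace of $(\R^L)^V$. We call $\cL$
\begin{itemize}
\item \emph{labeled} if it contains a vector $(e_{\ell(v)})_{v\in V}$;
\item \emph{$\eta$-flat} if $\avg_v|x_v|_\infty\le\eta\,(\avg_v|x_v|^2)^{1/2}$ for all $x\in\cL$;
\item \emph{vector-labeled} if there are Euclidean vectors $p_{v\ell}$ and a unit vector $p_0$ such that, for each $v$, the $p_{v\ell}$ are pairwise orthogonal with sum $p_0$, and $(x^Tp_{v\ell})_{v,\ell}\in\cL$ for every $x$.
\end{itemize}

We use the Smooth Label Cover theorem of \cite{GRSW}, as stated in \cite[Section 2]{BRS}. An instance is a regular graph on $V$ with a map $\pi_{ev}:\{1,\dots,L\}\to\{1,\dots,L'\}$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=\{v,v'\}$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. For all $s,\sigma>0$, there are $t=t(s)$ and $L,L'$ depending on $(s,\sigma)$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $s$ of the edges. This holds for instances with three properties:
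\begin{itemize}
\item every fiber of every $\pi_{ev}$ has at most $t$ elements;
\item for each $v$, any two distinct labels collide under $\pi_{ev}$ on at most a fraction $\sigma$ of the edges at $v$;
\item any fraction $p$ of the vertices spans at least a fraction $p^2/2$ of the edges.
\end{itemize}
Part (a) below is the decoding argument of \cite{GRSW,BRS}, included for completeness.

\begin{lemma}\label{lem:label}
Let $\eta\in(0,1)$. (a) For some $L$, it is NP-hard to distinguish labeled from $\eta$-flat spaces given by rational equations. (b) Some space is both $\eta$-flat and vector-labeled.
\end{lemma}
\begin{proof}
(a) Put $p=\eta^2/8$, $J=(48/\eta^2)^2$, $s=p^2/(4J^2)$ and $\sigma=s/t^4$. Let $\cL$ consist of the $x$ such that, for every edge $e=\{v,v'\}$ and every $j$, the sum of $x_v$ over $\pi_{ev}^{-1}(j)$ equals the sum of $x_{v'}$ over $\pi_{ev'}^{-1}(j)$. A satisfiable instance gives a labeled space.

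Suppose $x\in\cL$ has $\avg|x_v|^2=1$ and $\avg|x_v|_\infty>\eta$. Let $V_0$ be the set of vertices with $|x_v|_\infty\ge\eta/4$ and $|x_v|\le4/\eta$. The other vertices contribute at most $\eta/2$ to $\avg|x_v|_\infty$, so $|V_0|\ge p|V|$. For $v\in V_0$, put
\[
A_v=\{\ell:|x_{v\ell}|\ge\eta/12\},\qquad A'_v=\{\ell:|x_{v\ell}|\ge\eta/(12t)\}.
\]
Then $|A_v|\le J$ and $|A'_v|\le Jt^2$. Discard each edge $e$ with an endpoint $v\in V_0$ at which $\pi_{ev}$ is not injective on $A'_v$. This removes at most a fraction $\sigma J^2t^4=p^2/4$ of the edges. So at least a fraction $p^2/4$ remain inside $V_0$.

Consider such an edge $\{v,v'\}$. In each fiber, all entries but at most one have total absolute value at most $\eta/12$. The fiber containing a largest entry of $x_v$ therefore has a sum of absolute value at least $\eta/6$. Hence the matching fiber at $v'$ meets $A_{v'}$. Independent uniform labels from the sets $A_v$ satisfy, in expectation, at least a fraction $p^2/(4J^2)=s$ of the edges. So negative instances give $\eta$-flat spaces.

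(b) Let $O$ be uniform among the orthogonal $L\times L$ matrices that fix $\one$. For a unit vector $x$, $Ox$ is a constant vector with entries at most $L^{-1/2}$ in absolute value, plus a uniform point on a sphere of radius at most one in $\one^\perp$. Thus $\E\sum_\ell(Ox)_\ell^4\le C/L$ for an absolute constant $C$. Apply the law of large numbers to the coefficients of this quartic polynomial. Some finite sample $(O_v)_{v\in V}$ then has $\avg_v\sum_\ell(O_vx)_\ell^4\le2C/L$ for all unit $x$. So $\cL=\{(O_vx)_v:x\in\R^L\}$ is $(2C/L)^{1/4}$-flat. It is vector-labeled by $p_{v\ell}=O_v^Te_\ell/\sqrt L$ and $p_0=\one/\sqrt L$. Take $L$ large.
\end{proof}

\subsection{A limit theorem enforced by finitely many tests}\label{app:clt}
Fix $m$, a rational $\eta\in(0,1/4]$ and a space $\cL$. Put $\delta=\eta/L^2$. We consider arrays $z=(z_{v\ell j})$ with $v\in V$, $\ell\le L$ and $j\le m$, so that $z_{v\ell}\in\R^m$ and $z_v\in(\R^m)^L$. Let $Z_v=\sum_\ell z_{v\ell}$. Let $\Pi$ be the orthogonal projection onto $\cL^\perp$, applied separately for each $j$. For random $z$, we write $b=z_v$ and $Z=Z_v$ when $v$ is an independent uniform vertex.

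Let $\mathcal P$ consist of the following pairs $(u,c)$ of vectors in $\R^m$:
\[
(e_j,0),\qquad(e_j,e_{j'}),\qquad(e_j-e_{j'},\,e_j+e_{j'})\qquad(j\ne j').
\]
Pairwise independent fair signs satisfy $\E[u^T\chi\mid c^T\chi]=0$ for all these pairs. Also, the products $(u^Tx)(c^Tx)$ span the traceless quadratic forms on $\R^m$.

For each $\ell$ and $(u,c)\in\mathcal P$, fix a finite rational $\delta$-net in the unit ball of the subspace $\{w\in(\R^m)^L:w_\ell\in\R c\}$. Each net point $w$ and each vertex $v$ give a \emph{test} $k$, which is the pair of linear forms
\[
g_k=u^Tz_{v\ell},\qquad h_k=w^Tz_v .
\]
The number of tests per vertex does not depend on $V$. A random array \emph{passes} test $k$ if some random variable $y$ satisfies
\begin{equation}\label{eq:pass}
\|y-h_k\|\le\delta,\qquad\|\E[g_k\mid y]\|\le\delta .
\end{equation}
The \emph{intended array} for a labeling has $z_{v\ell}=\chi$ if $\ell=\ell(v)$, and $z_{v\ell}=0$ otherwise. It satisfies $\E[g_k\mid h_k]=0$ for every test. Indeed, either $g_k=0$, or $g_k=u^T\chi$ and $h_k$ is a multiple of $c^T\chi$.

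\begin{lemma}\label{lem:clt}
Fix $C_0$ and an $m\times m$ matrix $\Lambda\succ0$ of trace one. Suppose $\cL$ is $\eta$-flat, $z$ passes all tests, $\|\Pi z\|\le\delta$ and $\|b\|\le C_0$. Put $R^2=\sum_\ell b_\ell^T\Lambda b_\ell$. Then
\[
\|Z\|\le C,\qquad\big|\E e^{\ii\theta^TZ}-\E e^{-|\theta|^2R^2/2}\big|\le C_\theta\,\eta\quad(\theta\in\R^m).
\]
The constants depend only on $m$, $C_0$, $\Lambda$ and, for $C_\theta$, on $\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: all directions.} Let $\phi(x)$ be $x$ or $e^{\ii x}$. We claim that for every $(u,c)\in\mathcal P$ and every $w$ with $w_\ell\in\R c$,
\begin{equation}\label{eq:all}
|\E[u^Tb_\ell\,\phi(w^Tb)]|\le C\delta(1+|w|).
\end{equation}
Fix $v$, and write $w=tw'$ with $t=|w|$ and $|w'|\le1$. Take a test whose net point is within $\delta$ of $w'$, with $g=u^Tz_{v\ell}$ and $y$ as in \eqref{eq:pass}. Then $\|y-w'^Tz_v\|\le\delta(1+\|z_v\|)$. Since $\phi$ is $1$-Lipschitz,
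\begin{equation}\label{eq:lip}
|\E[g\,\phi(w^Tz_v)]|\le\delta\|\phi(ty)\|+t\,\|g\|\,\delta(1+\|z_v\|).
\end{equation}
Here $\|y\|\le1+\|z_v\|$ and $\|g\|\le\sqrt2\|z_v\|$. So the right side is at most $C\delta(1+t)(1+\|z_v\|^2)$. Averaging over $v$ proves \eqref{eq:all}. With $\phi(x)=x$ and the pairs $(e_j,0)$, it gives
\[
\|Z\|^2-\|b\|^2=\sum_{\ell,j}\E\Big[b_{\ell j}\sum_{\ell'\ne\ell}b_{\ell'j}\Big]\le C\delta L^{3/2}\le C .
\]

\emph{Step 2: one summand.} Let $\theta\ne0$ and $\nu(x)=|\theta|^2x^T\Lambda x/2$. The form $(\theta^Tx)^2/2-\nu(x)$ is traceless, so it equals $\sum_{\mathcal P}\kappa_{u,c}(u^Tx)(c^Tx)$ for some coefficients $\kappa_{u,c}$. Define
\[
p(x)=\ii\theta^Tx-\sum_{\mathcal P}\kappa_{u,c}(u^Tx)\sin(c^Tx),\qquad
\varrho(x)=e^{\ii\theta^Tx}-e^{-\nu(x)}-p(x).
\]
Taylor expansion gives $\varrho(x)=O(|x|^3)$ for $|x|\le1$, and clearly $\varrho(x)=O(|x|)$ for $|x|\ge1$. As $\nu$ is positive definite,
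\begin{equation}\label{eq:rem}
|\varrho(x)|\le C_\theta|x|\,(1-e^{-\nu(x)}).
\end{equation}

\emph{Step 3: replacement.} Let $U_\ell=\prod_{\ell'<\ell}e^{-\nu(b_{\ell'})}\prod_{\ell'>\ell}e^{\ii\theta^Tb_{\ell'}}$. Telescoping as in Lindeberg's method gives
\[
e^{\ii\theta^TZ}-e^{-|\theta|^2R^2/2}=\sum_\ell U_\ell\,p(b_\ell)+\sum_\ell U_\ell\,\varrho(b_\ell).
\]
The factor $U_\ell$ is the average of $e^{\ii w^Tb}$ over an auxiliary random $w$. Its blocks are independent $N(0,|\theta|^2\Lambda)$ vectors for $\ell'<\ell$, zero for $\ell'=\ell$, and $\theta$ for $\ell'>\ell$. In particular, $\E|w|\le|\theta|\sqrt L$. Expanding a sine replaces $w_\ell=0$ by $w_\ell=\pm c$. So \eqref{eq:all} bounds the expectation of the first sum in absolute value by $C_\theta\delta L^{3/2}\le C_\theta\eta$.

For the second sum, note that $\sum_\ell|U_\ell|(1-e^{-\nu(b_\ell)})=1-\prod_\ell e^{-\nu(b_\ell)}\le1$. By \eqref{eq:rem}, its absolute value is at most $C_\theta\max_\ell|b_\ell|$ pointwise. Finally, each of the $m$ slices of $z-\Pi z$ lies in $\cL$, and $|z-\Pi z|\le|z|$. Flatness and the Cauchy--Schwarz inequality give
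\[
\E\max_\ell|b_\ell|\le\eta\sqrt m\,\|b\|+\|\Pi z\|\le C\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:W}, parts (ii) and (iii)}\label{app:W}
Fix a small rational $\varepsilon>0$, and take $\chi,T$ from Lemma \ref{lem:signs}. By \eqref{eq:dual} and continuity, there is a rational $B\succ0$ of trace one such that
\begin{equation}\label{eq:B}
\E[\xi^TBY]\le(\sqrt\alpha+\varepsilon)\sqrt r
\end{equation}
for every mixture $Y\in\R^d$ of variance $r$. Put $s_j=T_j^TBT_j>0$, $\tau=\sum_js_j\in[1-\varepsilon,1]$ and $\Lambda=\diag(s_j)/\tau$. These constants depend only on $\psi$ and $\varepsilon$. Let $q_0(z)=\avg_v\sum_{\ell,j}s_jz_{v\ell j}^2$, so that $\E q_0(z)=\tau\E R^2$.

\emph{The game.} Given $\eta$ and $\cL$, create one player for each entry of $z$, one for each entry of a second array $z'$, and two players $y_k^\pm$ for each test. For a parameter $M\ge1$, define $S\succ0$ by
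\begin{equation}\label{eq:S}
a^TSa=q_0(z)+Mq_0(z-z')+\delta^{-2}\Big(|\Pi z|^2+\sum_{k,\pm}(y_k^\pm-h_k)^2\Big).
\end{equation}
The array $z'$ is needed only for $f^U$. Let $H=S+K$, where the skew-symmetric matrix $K$ is given by
\[
(Ka)_{y_k^\pm}=\pm\delta^{-2}g_k,\qquad(Ka)_z=-\delta^{-2}\sum_k(y_k^+-y_k^-)\nabla_zg_k,\qquad(Ka)_{z'}=0.
\]
Player $z_{v\ell j}$ has payoff state $T_j^TB\xi/|V|$, and all other payoff states are zero. Thus $\E[\gamma^Ta]=\E[\xi^TBTZ]$.

\emph{Labeled spaces.} Take the intended array, so that $\Pi z=0$. Put $z'=z$ and $y_k^\pm=h_k$, and tell each player only its own action. The entries of $Ha-\gamma$ for players $z_{v\ell j}$, $z'_{v\ell j}$ and $y_k^\pm$ are, respectively,
\[
(s_jz_{v\ell j}-T_j^TB\xi)/|V|,\qquad0,\qquad\pm\delta^{-2}g_k .
\]
The first has zero conditional mean because $\E[\xi\mid\chi_j]=T_j\chi_j$ when $\ell=\ell(v)$, and $\E\xi=0$ otherwise. The last does because $\E[g_k\mid h_k]=0$. So this profile is a BNE, and $\E f^W=\E q_0(z)=\tau$.

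\emph{Flat spaces.} We claim that for $\eta$ small enough, depending only on $\psi$ and $\varepsilon$, every BNE of the game built from an $\eta$-flat space satisfies
\begin{equation}\label{eq:sound}
W:=\E f^W\le(\sqrt\alpha+2\varepsilon)^2/\tau .
\end{equation}
Otherwise take counterexamples with $\eta\to0$, and divide the actions in each by $\sqrt W$. By \eqref{eq:energy}, the scaled profile has $\E[a^TSa]=1$ and $\E[\xi^TBTZ]=\sqrt W$. From \eqref{eq:S},
\[
\E R^2\le1/\tau,\qquad\|b\|^2\le1/\min_js_j,\qquad\|\Pi z\|\le\delta,\qquad\|y_k^+-h_k\|\le\delta .
\]
The equilibrium condition of $y_k^+$ is homogeneous, so it survives the scaling. It implies $\E[g_k\mid y_k^+]=-\E[y_k^+-h_k\mid y_k^+]$. Hence all tests are passed. Lemmas \ref{lem:clt} and \ref{lem:limit}(a) now give a mixture $Z_\infty$ of variance at most $1/\tau$ with
\[
\E[\xi^TBTZ_\infty]\ge(\sqrt\alpha+2\varepsilon)/\sqrt\tau .
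\]
Applying \eqref{eq:complete} with $A=T$ contradicts \eqref{eq:B}. This proves the claim. Fix such an $\eta$.

\emph{Sum of payoffs.} By \eqref{eq:Q} and \eqref{eq:S}, every BNE satisfies
\[
0\le\E f^U-M\,\E[q_0(z)+q_0(z')]\le C'(\|z\|^2+\|y\|^2)\le C''|V|\,W,
\]
with $C',C''$ independent of $M$ and $V$. Also $\E q_0(z)\le W$ and $\E q_0(z')\le(1+M^{-1/2})^2W$. Take $M$ to be a large constant multiple of $|V|$. Then $\E f^U\le2M(1+\varepsilon)W$ in every BNE, while the intended profile has $\E f^U\ge2M\tau$.

For both objectives, the ratio of the upper bound for flat spaces to the lower bound for labeled spaces is at most $(1+\varepsilon)(\sqrt\alpha+2\varepsilon)^2/\tau^2$. This tends to $\alpha$ as $\varepsilon\to0$. For the spaces in Lemma \ref{lem:label}(a), the game is rational and computable in polynomial time. This proves (iii).

\emph{Vector-labeled spaces.} Take the space in Lemma \ref{lem:label}(b). In the tensor product of Euclidean space with $L^2$, represent $\xi_i$ by $p_0\otimes\xi_i$ and $z_{v\ell j}$ by $p_{v\ell}\otimes\chi_j$. Define $\gamma$, $z'$ and $y$ by the same linear formulas as in the intended profile. Let $X$ be the Gram matrix of $(a,\gamma)$. Then $X\succeq0$, $[X]_{2,2}=DD^T$ and $\Pi z=0$.

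For each $v$, the Gram matrix of $(\xi,z_v)$ is the average, with weights $|p_{v\ell}|^2$, of the Gram matrices for the intended arrays with $\ell(v)=\ell$. Once $\Pi z$ is deleted, each equilibrium constraint involves only $\xi$ and one vertex, and we verified it for an arbitrary label of that vertex. So $X$ is feasible. It has value $\tau$ for $f^W$ and at least $2M\tau$ for $f^U$. The space is also flat, so the upper bounds on $\OPT$ apply. This proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:A}, parts (ii) and (iii)}\label{app:A}
We first treat an auxiliary objective $q$, and then realize it as $f^\lambda$. Fix a small rational $\varepsilon>0$, take $\chi,T$ from Lemma \ref{lem:signs}, and put $\Lambda=I/m$. Fix a finite rational $\delta$-net in the unit ball of $\R^m$ that contains the rows of $T$. To the tests of Appendix \ref{app:clt}, add for each $v$, each $i\le d$ and each net point $w$ the \emph{state test}
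\[
g_k=(TZ_v-\xi)_i,\qquad h_k=w^TZ_v .
\]
Intended arrays satisfy $\E[g_k\mid h_k]=0$ here too, since $\E[\xi\mid\chi]=T\chi$.

\emph{The game.} Create one player for each entry of $z$ and one player $y_k$ for each test. Define $H_0$, and the payoff states of the $y_k$, by
\[
(H_0a-\gamma)_{y_k}=y_k-h_k+g_k,\qquad(H_0a)_z=z+\sum_ky_k\nabla_z(h_k-g_k).
\]
The symmetric part of $H_0$ is $I$. The intended profile consists of an intended array and $y_k=h_k$. When $\ell(v)=\ell$, it makes $(H_0a)_{v\ell j}$ a linear form in $\chi$ that depends only on $\ell$ and $j$. Let $\mu_{\ell j}$ be the coefficient of $\chi_j$ in this form. Give player $z_{v\ell j}$ the payoff state $\mu_{\ell j}T_j^T\xi/|T_j|^2$, whose conditional mean given $\chi_j$ is $\mu_{\ell j}\chi_j$. Then the intended profile is a BNE when each player observes only its own action. Players with action zero are uninformed, and satisfy \eqref{eq:bne} because all variables are centered.

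Define
\[
q(a)=a^TQa=\avg_v\Big(\frac2d|TZ_v|^2-\frac1m|z_v|^2\Big)-M\Big(|\Pi z|^2+\sum_k(y_k-h_k)^2\Big),
\]
with $Q$ symmetric. By \eqref{eq:energy}, every BNE has $\|a\|^2\le\|\gamma\|^2\le C'|V|$, for an integer $C'$ independent of $V$. So the average in $q$ has expectation at most $2LC'$. Put $M=2LC'/\delta^2$.

For a labeled space, the intended profile gives $\E q=2\tr(TT^T)/d-1\ge1-2\varepsilon$. For a vector-labeled space, the Gram matrix construction of Appendix \ref{app:W} gives a feasible point of \eqref{eq:sdp} with the same value.

\emph{Flat spaces.} We claim that for small $\eta$, every BNE of the game built from an $\eta$-flat space has $\E q\le\beta/(1-\varepsilon)+\varepsilon$. Otherwise take counterexamples with $\eta\to0$. They have $\E q\ge0$, so the choice of $M$ gives $\|\Pi z\|\le\delta$ and $\|y_k-h_k\|\le\delta$. The equilibrium condition of $y_k$ then shows that every test is passed.

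Consider the state test with $h=(TZ_v)_i$ and $g=h-\xi_i$. By \eqref{eq:pass},
\[
\big|\,\|h\|^2-\E[\xi_ih]\,\big|=|\E[gh]|\le\delta\|y\|+\delta\|g\|\le2\delta(\|h\|+1).
\]
Since $\delta\le1/4$, this gives $\|h\|\le2$. Hence $\|TZ\|^2\le4d$ and $\|TZ\|^2=\E[\xi^TTZ]+O(\delta)$. Now $\E q\ge0$ gives $\E R^2=\|b\|^2/m\le8$. Lemmas \ref{lem:clt} and \ref{lem:limit}(a) yield a subsequential limit $(\xi,Z_\infty)$, where $Z_\infty$ is a mixture of variance $r\le\liminf\E R^2$.

The argument for \eqref{eq:lip}, applied to the state tests with $\|g\|\le3$, gives
\[
|\E[(TZ-\xi)_i\,e^{\ii\theta^TZ}]|\le\delta+3|\theta|\delta(1+\|Z\|)\to0 .
\]
By uniform integrability, $\E[\xi\mid Z_\infty]=TZ_\infty$. Along the subsequence,
\[
\limsup\E q\le\tfrac2d\,\E[\xi^TTZ_\infty]-r=\tfrac2d\,r\tr(TT^T)-r\le r .
\]
Write $Z_\infty=R_\infty G$, and use \eqref{eq:complete} with $A=\sqrt{1-\varepsilon}\,(TT^T)^{-1}T$, which has $|A|\le1$. Since $\E[G\mid R_\infty,G_A]=A^TG_A$, we get
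\[
\E[\xi\mid R_\infty,G_A]=R_\infty TA^TG_A=\sqrt{1-\varepsilon}\,R_\infty G_A .
\]
This mixture is admissible for $\beta$, so $(1-\varepsilon)r\le\beta$. That is a contradiction, and the claim follows. Fix such an $\eta$.

\emph{From $q$ to $f^\lambda$.} Add isolated players with $H_{i,i}=1$ and zero payoff state, until there are $n$ players in all. They always play zero. On the original players, use the payoff matrix and state
\[
H=\tfrac{\lambda}{1-\lambda}(H_0+\Delta),\qquad\tfrac{\lambda}{1-\lambda}\gamma,\qquad\text{where }\Delta=\tfrac1n(Q-\one\one^T).
\]
Here $\one$ is indexed by the original players only. For large $n$ we have $|\Delta|\le1/2$, so $H+H^T\succ0$. By \eqref{eq:Q}, the restriction of $Q^\lambda$ to these players is
\[
\lambda(I+\Delta)-\lambda(I-\tfrac1n\one\one^T)=\tfrac\lambda nQ .
\]
So $\E f^\lambda=\frac\lambda n\E q$ in every BNE.

Let $a$ and $a_0$ be the equilibria of the new and old games under the same signals. Testing both equilibrium conditions against $a-a_0$ gives $\|a-a_0\|\le|\Delta|\,\|a\|$. By \eqref{eq:energy}, $\|a\|\le2\|\gamma\|$ and $\|a_0\|\le\|\gamma\|$. Therefore
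\[
|\E q(a)-\E q(a_0)|\le6\,|Q|\,|\Delta|\,\|\gamma\|^2\le\varepsilon
\]
for some $n$ polynomial in $|V|$. The bound is uniform over information structures and priors. Applied to the Gaussian prior, it also controls the change in $\SDP$.

In units of $\lambda/n$, the objective $f^\lambda$ thus has $\OPT\ge1-3\varepsilon$ for labeled spaces, $\SDP\ge1-3\varepsilon$ for vector-labeled spaces, and $\OPT\le\beta/(1-\varepsilon)+2\varepsilon$ for $\eta$-flat spaces. Since $\varepsilon$ is arbitrary, Lemma \ref{lem:label} gives (ii) and (iii).\qed

\end{document}
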